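# On the Subadditivity of Minimum Description Length Complexity for Combined Processing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial processing tree (MPT) models can be built by attaching trees to the response categories of another tree. Wu, Myung and Batchelder (2010) bounded the minimum description length (MDL) complexity of such a model by the complexities of its parts. They used one argument for the Fisher information approximation (FIA) and an unrelated one for normalized maximum likelihood (NML), supported by three lemmas. This paper gives a single short proof of both bounds, with the same hypotheses and constants and with no auxiliary lemma. The proof factors the likelihood of the ordered sequence of responses, and it shows that the two bounds are the same inequality, with integer sample sizes for NML and real sample sizes for FIA. The exact formulas of Wu et al. for special combinations of trees follow in a few lines.

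## Introduction

A model that can fit many patterns of data earns little credit for fitting the observed one. The MDL principle measures this flexibility by a complexity term that depends on the functional form of a model as well as on its number of parameters (Rissanen, 1996; Grünwald, 2007). Functional form matters for MPT models, which explain categorical responses by trees of latent cognitive events (Batchelder & Riefer, 1999). Because large trees are assembled from small ones, it is natural to ask how complexity behaves under assembly.

As an example, suppose that a tree $\mathcal A$ describes whether a test item is attributed to a first source, attributed to a second source, or called new. A confidence rating follows. It is described by a tree $\mathcal B_1$ after either source response and by a tree $\mathcal B_2$ after the response "new". In $N$ trials, $\mathcal A$ is observed $N$ times, but $\mathcal B_1$ and $\mathcal B_2$ must divide the trials between them. Each rating tree should therefore be charged only for its share of the sample.

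The central results of Wu, Myung and Batchelder (2010), their Propositions 5 and 6, are bounds of this kind for FIA and NML, respectively. (Numbers refer to the authors' manuscript.) Their proofs are the only ones I know of these two statements. For FIA, they start from a formula for Fisher information in terms of the branches of a tree (their Lemma 2) and compute the information matrix of the combined tree entry by entry, in three cases (their Lemma 3). For NML, they regroup triply indexed counts and remove the resulting ratios of multinomial coefficients with a combinatorial identity (their Lemma 1).

The proof below avoids all of these calculations. Its individual ideas are familiar from other fields. The step for FIA is an instance of the chain rule for Fisher information (e.g., Zamir, 1998), whose compositional form and associated volume elements are studied by Karwowski, Nielsen and Staton (2026). Summing maximized likelihoods over sequences goes back to Shtarkov (1987). Acharya, Jafarpour, Orlitsky and Suresh (2014, Lemmas 5, 8 and 9) record the product rule for this sum, its monotonicity, and its agreement with the sum over counts, and I repeat their argument for monotonicity. The closest relatives of the step for NML are the sum over cluster sizes of Kontkanen, Myllymäki, Buntine, Rissanen and Tirri (2005) and the composition inequality for maximal leakage (Issa, Wagner & Kamath, 2020; see also Esposito, Gastpar & Issa, 2019). One could assemble a separate proof of each bound from these results. The contribution here is a direct argument that assumes none of them and serves both measures with one factorization and one final estimate.

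The next section defines the models and the two measures. The section after it states and proves the bound and then derives the exact formulas. The last section compares the proof with the original.

## BMPT Models and MDL

*BMPT Models and Their Combination*

A binary MPT (BMPT) model is a finite full binary tree. Each internal node carries a parameter or a fixed number in $(0,1)$, which is the probability of moving to its upper child. Each leaf carries a response category. The probability $p_j(\boldsymbol\theta)$ of category $j$ is obtained by multiplying along branches and adding over the branches that end in $j$. It is a positive, smooth function of $\boldsymbol\theta\in(0,1)^S$, where $S$ is the number of parameters.

Let $\mathcal A,\mathcal B_1,\dots,\mathcal B_K$ be BMPT models, with $K\ge1$. The *combined model* $\mathcal C$ is formed by replacing, for each $k$, one or more categories of $\mathcal A$ by copies of $\mathcal B_k$. Each replaced category receives one copy, with category labels of its own, and all copies of $\mathcal B_k$ use the same parameters. These copies are the models $\mathcal B_k^r$ of Wu et al.

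Write $k(a)=k$ if category $a$ receives a copy of $\mathcal B_k$. If $a$ is not replaced, write $k(a)=0$, where $\mathcal B_0$ has a single category of probability 1. The categories of $\mathcal C$ are then the pairs $(a,b)$ in which $b$ is a category of $\mathcal B_{k(a)}$. A branch to $(a,b)$ is any branch to $a$ followed by any branch to $b$, so

$$p^{\mathcal C}_{(a,b)}=p^{\mathcal A}_a\,p^{k(a)}_b. \tag{1}$$

Apart from positivity and smoothness, this is the only property of trees that will be used.

*Minimum Description Length*

A sequence $x=(x_1,\dots,x_n)$ of independent responses has likelihood $f(x|\boldsymbol\theta)=\prod_t p_{x_t}(\boldsymbol\theta)$. The Fisher information $\mathbf I(\boldsymbol\theta)$ is the expected negative Hessian of the log likelihood of one response, so that of $n$ responses is $n\mathbf I(\boldsymbol\theta)$. The two complexity measures are

$$C_{\rm NML}(n)=\ln Z(n),\qquad Z(n)=\sum_{x}\sup_{\boldsymbol\theta}f(x|\boldsymbol\theta), \tag{2}$$

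$$C_{\rm FIA}(n)=\ln V(n),\qquad V(n)=\int\Big|\frac{n}{2\pi}\mathbf I(\boldsymbol\theta)\Big|^{1/2}d\boldsymbol\theta, \tag{3}$$

where $x$ runs over all sequences of length $n$ and $|\cdot|$ is the determinant.

These agree with the definitions used by Wu et al. In (2), sequences with the same category counts have the same likelihood, and collecting them produces the multinomial coefficient. In (3), taking the scalar out of the determinant produces the usual term $\frac S2\ln\frac n{2\pi}$.

Note that $Z(0)=1$. The function $V$ is defined for all real $n\ge0$, and for $N>0$ it satisfies

$$V(n)=(n/N)^{S/2}\,V(N). \tag{4}$$

A model without parameters has $Z=V=1$. The conventions $\ln0=-\infty$ and $0\ln0=0$ apply.

If a model is not identified, Wu et al. define its FIA complexity through an equivalent identified model, and $S$ then counts the parameters of that model. This convention is compatible with combination when the parameter sets are disjoint. Substituting identified equivalents of the components into (1) leaves the family of distributions of $\mathcal C$ unchanged. It also makes $\mathcal C$ identified, because $p^{\mathcal A}$ is a marginal distribution of $p^{\mathcal C}$ and each $p^k$ is a conditional distribution. In statements about FIA, this substitution is understood.

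## Theoretical Investigation of MDL Complexity

*Effects of Combining Trees in General*

The subscript $k$ will indicate a quantity belonging to $\mathcal B_k$. Sums and products over $k$ run from 1 to $K$, and $S_+=\sum_kS_k$.

**Proposition 1.** *Let $N\ge1$ be an integer, and let $C$ stand for either $C_{\rm FIA}$ or $C_{\rm NML}$. For FIA only, assume that $\mathcal A,\mathcal B_1,\dots,\mathcal B_K$ have disjoint parameter sets. Then*

$$C_{\mathcal C}(N)\;\le\;C_{\mathcal A}(N)+\max_{n_1+\dots+n_K=N}\sum_kC_k(n_k)\;\le\;C_{\mathcal A}(N)+\sum_kC_k(N), \tag{5}$$

*where the $n_k$ are nonnegative reals for FIA and nonnegative integers for NML. For FIA, the maximum equals*

$$\sum_kC_{{\rm FIA},k}(N)+\frac12\sum_kS_k\ln S_k-\frac12S_+\ln S_+. \tag{6}$$

*Proof.* Given a sequence of $N$ responses $(a,b)$ of $\mathcal C$, let $x$ list their first coordinates. Let $y_k$ list, in order, the second coordinates on the $n_k(x)$ trials with $k(a)=k$. Then $\sum_kn_k(x)\le N$. The sequences of $\mathcal C$ correspond one to one to the tuples $(x,y_1,\dots,y_K)$ in which each $y_k$ is an arbitrary sequence of $n_k(x)$ responses of $\mathcal B_k$. By (1),

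$$f_{\mathcal C}(x,y_1,\dots,y_K|\boldsymbol\theta)=f_{\mathcal A}(x|\boldsymbol\theta_{\mathcal A})\prod_kf_k(y_k|\boldsymbol\theta_k). \tag{7}$$

For FIA, no two factors in (7) share a parameter, so the Hessian of its logarithm is block diagonal. Given $x$, the sequence $y_k$ consists of $n_k(x)$ independent responses of $\mathcal B_k$. Taking expectations therefore gives $N\mathbf I_{\mathcal C}=\operatorname{diag}(N\mathbf I_{\mathcal A},\bar n_1\mathbf I_1,\dots,\bar n_K\mathbf I_K)$, where $\bar n_k=E\,n_k(x)$ depends only on $\boldsymbol\theta_{\mathcal A}$. Insert this in (3). The integrand is nonnegative, so $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$ may be integrated first:

$$V_{\mathcal C}(N)=\int\Big|\frac N{2\pi}\mathbf I_{\mathcal A}\Big|^{1/2}\prod_kV_k(\bar n_k)\,d\boldsymbol\theta_{\mathcal A}. \tag{8}$$

For NML, bound each factor in (7) by its own supremum and sum over $y_1,\dots,y_K$ first:

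$$Z_{\mathcal C}(N)\le\sum_x\Big(\sup_{\boldsymbol\theta_{\mathcal A}}f_{\mathcal A}(x|\boldsymbol\theta_{\mathcal A})\Big)\prod_kZ_k(n_k(x)). \tag{9}$$

In both (8) and (9), the weights in front of the product have total $e^{C_{\mathcal A}(N)}$, and the sample sizes inside the product add up to at most $N$. Bounding the product by its largest value gives both inequalities in (5), provided that $V$ and $Z$ are nondecreasing. For $V$ this follows from (4). For $Z$ it follows from

$$Z(n+1)=\sum_x\sum_j\sup_{\boldsymbol\theta}f(x|\boldsymbol\theta)p_j(\boldsymbol\theta)\ge\sum_x\sup_{\boldsymbol\theta}\sum_jf(x|\boldsymbol\theta)p_j(\boldsymbol\theta)=Z(n).$$

It remains to evaluate the maximum for FIA. By (4),

$$\sum_kC_k(n_k)=\sum_kC_k(N)+\frac12\sum_kS_k\ln\frac{n_k}N.$$

If $S_+=0$, this is (6). Otherwise, omit the indices with $S_k=0$. The weighted inequality of arithmetic and geometric means gives $\prod_k(n_k/S_k)^{S_k/S_+}\le N/S_+$, with equality at $n_k=NS_k/S_+$. The maximum is therefore attained there, and its value is (6). $\square$

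The FIA case of Proposition 1 contains Proposition 5 of Wu et al., and the NML case is their Proposition 6. Three remarks follow.

First, the constant in (6) comes from dividing the sample among the attached trees in proportion to their numbers of parameters. If $\mathcal A$ selects $\mathcal B_k$ with the fixed probability $S_k/S_+$, then (8) shows that the bound is attained.

Second, it is necessary that $S_k$ count the parameters of an identified model. Take the case of equality just described, with $K=2$ and $S_1=S_2=1$, and write the parameter of $\mathcal B_1$ as a product of two parameters. No complexity changes, but putting $S_1=2$ would lower the constant from $-\ln2$ to $\ln2-\frac32\ln3$ and make the bound false.

Third, Wu et al. remark without proof that the NML bound can be sharpened to $C_{{\rm NML},\mathcal A}(N)+KC_{{\rm NML},\mathcal B}(N/K)$ when all categories are replaced by models equivalent to a single $\mathcal B$. This remark is not part of their propositions, and it fails in general. Let $\mathcal A$ be a fixed fair coin that selects $\mathcal B_1$ or $\mathcal B_2$. Let $\mathcal B_k$ be a coin with success probability $0.6\theta_k+0.4(1-\theta_k)$. Then $Z_k(0),\dots,Z_k(4)$ are $1,\ 1.2,\ 1.22,\ 1.296,\ 1.3254$. With disjoint parameter sets the factors in (7) can be maximized separately, so (9) is an equality, and

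$$Z_{\mathcal C}(4)=\frac{2(1.3254)+8(1.2)(1.296)+6(1.22)^2}{16}=1.501425.$$

This exceeds $Z_{\mathcal A}(4)Z_1(2)^2=1.4884$.

*Exact Complexity of Special Combinations*

The next three statements are Propositions 4, 7 and 8 of Wu et al., with the last extended to NML. The first concerns two trees joined at a new root.

**Proposition 2.** *Let $\mathcal B_1$ and $\mathcal B_2$ have disjoint parameter sets and disjoint category sets. Let $\mathcal C$ select them with probabilities $p$ and $1-p$, where $p$ is a new parameter. Then, with $\beta$ the beta function,*

$$C_{{\rm FIA},\mathcal C}(N)=C_{{\rm FIA},1}(N)+C_{{\rm FIA},2}(N)+\frac12\ln\frac N{2\pi}+\ln\beta\Big(\frac{S_1+1}2,\frac{S_2+1}2\Big).$$

*Proof.* Here $\mathbf I_{\mathcal A}=1/(p(1-p))$, $\bar n_1=Np$ and $\bar n_2=N(1-p)$. By (8) and (4),

$$V_{\mathcal C}(N)=V_1(N)V_2(N)\sqrt{\frac N{2\pi}}\int_0^1p^{(S_1-1)/2}(1-p)^{(S_2-1)/2}\,dp.\qquad\square$$

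When one attached model receives the whole sample, complexity is additive.

**Proposition 3.** *Let $\mathcal A$ and $\mathcal B$ have disjoint parameter sets, and form $\mathcal C$ by replacing every category of $\mathcal A$ by a copy of $\mathcal B$. Then $C_{\mathcal C}(N)=C_{\mathcal A}(N)+C_{\mathcal B}(N)$ for both measures.*

*Proof.* Here $K=1$ and $n_1(x)=\bar n_1=N$. Apply (8) and (9), the latter being an equality because the parameter sets are disjoint. $\square$

Attaching a model to itself has the same effect as enlarging the sample.

**Proposition 4.** *Let $\mathcal A^{(1)}=\mathcal A$. Form $\mathcal A^{(d+1)}$ by replacing every category of $\mathcal A^{(d)}$ by a copy of $\mathcal A$ with the same parameters. Then $C_{\mathcal A^{(d)}}(N)=C_{\mathcal A}(dN)$ for both measures. In particular,*

$$C_{{\rm FIA},\mathcal A^{(d)}}(N)=C_{{\rm FIA},\mathcal A}(N)+\frac{S_{\mathcal A}}2\ln d.$$

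*Proof.* By (1), one response of $\mathcal A^{(d)}$ is a sequence of $d$ independent responses of $\mathcal A$. Thus $N$ responses of $\mathcal A^{(d)}$ have the same likelihood and Fisher information as $dN$ responses of $\mathcal A$. Now use (2), (3) and (4). $\square$

## Conclusions

Both bounds of Wu, Myung and Batchelder (2010) express the fact that attached trees share one sample, and both follow from the factorization (7). Taking logarithms before differentiating makes the information matrix block diagonal at once, which removes the need for their Lemmas 2 and 3. Summing over sequences keeps multinomial coefficients from appearing, which removes the need for their Lemma 1 and the regrouping of counts. The argument also supplies the monotonicity of $C_{\rm NML}$, which their Proposition 6 uses without proof.

The proof makes no use of the asymptotic relation between FIA and NML, and it holds at every sample size. Since trees enter only through (1), it applies equally to other smooth categorical models with positive probabilities that are combined in this way.
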